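# Branch-and-price for prescriptive contagion analytics, with a tree size independent of the numbers of segments and epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacquillat, Li, Ramé and Wang (2023) allocate shared resources across $n$ dynamical systems and $S$ decision epochs by branch-and-price. They prove finite convergence, provided that pricing is exact. We replace finiteness with explicit bounds and dispense with exact pricing, for Lipschitz dynamics and a fixed number of bounded integer resources per epoch. When the allocation data are the same in every epoch, the root gap is $O(1)$. A new branching rule then reaches error $\varepsilon n$ within $\exp(O(\varepsilon^{-2/3-\eta}))$ nodes for any $\eta>0$, regardless of $n$ and $S$. The original rule can need $2^{S/4}$ nodes. With time-varying data, the root gap is $O(\sqrt n)$ and the exponent $2/3$ becomes $2$. Both gap bounds are tight, and both exponents are optimal under the randomized Exponential Time Hypothesis (ETH).

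## 1. Introduction

Vaccination campaigns, content promotion and congestion management all spread a common budget over population segments that evolve under non-linear dynamics. Jacquillat et al. (2023) solve such problems through a set partitioning formulation, column generation and tri-partite branching. Their main theorem states that this algorithm terminates finitely at an optimum if every pricing problem is solved exactly.

That guarantee leaves three difficulties.

1. **Pricing.** Exact pricing enumerates up to $D^S$ states, where $D$ is the number of decisions per epoch. The theorem does not cover the state clustering used in their experiments.
2. **Relaxation.** The number of coupling constraints grows with $S$, so the Shapley–Folkman bound on the root gap is vacuous when $S\ge n$.
3. **Branching.** Fixing one decision barely changes a trajectory. The tree can therefore be exponential in $S$, even with two segments and a fixed tolerance.

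### Contributions and outline

We overcome all three under the regularity conditions of Section 3. The key fact is that moving a decision to a nearby epoch costs much less than changing it. Section 4 builds two components on this fact.

1. *A multi-scale rounding scheme.* It turns the root solution into an exactly feasible one at a loss independent of $n$ and $S$.
2. *A profile branching rule.* It divides the budget among groups of segments through step functions with few steps. Its tree size is also independent of $n$ and $S$.

Theorem 1 combines them into an algorithm that uses only clustered pricing and runs in polynomial time for each fixed tolerance. Section 5 gives matching lower bounds. All proofs are in the appendix.

## 2. Literature review

**Branch-and-price.** Allman and Zhang (2021) develop branch-and-price for non-convex problems with integer linking variables. Boussioux et al. (2026) prove finite convergence for a related wildfire model. Van Rossum et al. (2026) make aggregated pricing exact by adaptive refinement. These guarantees concern exactness and finite termination.

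**Duality gaps.** Shapley–Folkman bounds grow with the number of coupling constraints (Aubin and Ekeland 1976; see Dubois-Taine et al. 2026). Dey and Xu (2026) obtain asymptotically vanishing gaps under smoothness assumptions. Bonnans et al. (2023) give dimension-free bounds when the coupling is a smooth penalty. Bounds of order $\sqrt n$, with horizon-dependent constants, are familiar for weakly coupled dynamic programs (Brown and Smith 2020), and our time-varying bound is of that kind. To our knowledge, the $O(1)$ bound for discrete decisions and arbitrarily many hard constraints is new.

**Integer programs with few rows.** With $d$ coupling rows and entries bounded by $\Delta$, Jansen et al. (2026) solve explicitly listed multiple-choice programs in time $(nd\Delta)^{O(d)}$ times a polynomial. Chen et al. (2026) reach almost $\Delta^{2d}$ for box-constrained programs with fixed $d$. Brinkop et al. (2026) allow small violations, in time doubly exponential in $d$. Here $d\ge S$, so all these bounds are at least exponential in $S$.

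**Techniques.** Our use of the Steinitz lemma follows Eisenbrand and Weismantel (2020). Our stability estimate is an integrated form of the one behind sum-up rounding (Sager et al. 2012). The rounding walk is in the spirit of Banaszczyk (1990) and Bansal (2019). Splitting a budget among subproblems goes back to Kornai and Lipták (1965). Our hardness construction adapts Charikar et al. (2011).

## 3. Definition and formulation

Rescale the horizon to $[0,1]$, with $S$ epochs of equal length. At epoch $s$, segment $i$ takes a decision $x_{is}\in\mathcal F_{is}$, where $|\mathcal F_{is}|\le D$. Its state follows $\dot M_i=f_i(M_i,x_{is})$ from a given initial value. A *plan* $(x_{i1},\dots,x_{iS})$ costs
$$C_i=\int_0^1 g_{it}(M_i(t))\,dt+h_i(M_i(1))+\sum_s\Gamma_{is}(x_{is}).$$
Decision $x$ has a *usage* vector $u_{is}(x)$. The problem, which we assume feasible, is
$$\mathrm{OPT}=\min\Big\{\sum_i C_i:\ \sum_i u_{is}(x_{is})\ge w_s\ \text{ for all } s\Big\}.$$
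The set partitioning relaxation lets each segment choose a probability distribution over its plans. The *root gap* is OPT minus the value of this relaxation. We omit the side variables $y$ of the original model. If they take finitely many values, each value can be treated separately.

**Assumption 1 (regularity).** The vectors $u_{is}(x)$ and $w_s$ lie in $\mathbb Z^m$, with $\|u_{is}(x)\|_\infty\le\Delta$ for a positive integer $\Delta$. States have dimension at most $r$. On reachable states, $f_i(\cdot,x)$, $g_{it}$ and $h_i$ are $L$-Lipschitz and $\|f_i\|\le L$. Finally, $|\Gamma_{is}|\le L/S$.

**Assumption 2 (stationarity).** The data $\mathcal F_{is}$, $u_{is}$, $\Gamma_{is}$ and $w_s$ do not depend on $s$.

Assumption 1 holds throughout, and Assumption 2 only where stated. Segments may all differ, and no convexity is required. The constraints of the vaccine allocation problem (with constant supply), the content promotion problem and the congestion problem have this form, with $m\le3$.

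Implicit constants and polynomial degrees depend only on $m,\Delta,r,L$ and a fixed $\eta>0$. Note that $L$ absorbs the physical length of the horizon. An arithmetic operation counts as one step, as does integrating one segment and its cost over one epoch.

We may assume that the coupling constraints are equalities. First raise any entry of $w_s$ below $-n\Delta$ to that value. Then add, for each row $j$, $2n\Delta$ costless segments with usage $0$ or $-e_j$. This preserves OPT, the relaxation value and both assumptions, and it multiplies $n$ by a constant.

## 4. The method

### 4.1 State clustering for the pricing problem

Group the epochs into $S'$ consecutive *stages*, on which decisions are held constant. At the root, each stage is one epoch.

For each segment we build a layered network. From every node of a layer, integrate every decision over the stage. Among the resulting states, keep one representative per grid cell of side $\theta\le1$, and direct each arc to its representative. Each arc carries its own cost, rounded to a multiple of $\theta$, including the terminal cost in the last layer. Paths correspond to plans. This is a grid version of the clustering of Jacquillat et al., without their averaging of costs.

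**Proposition 1.** *Each layer has $O(\theta^{-r})$ nodes, and the cost of each path is within $O(S'\theta)$ of the cost of its plan. Given $k$ segments and their total usage at every stage, one can find plans with that usage whose cost is within $O(kS'\theta)$ of the minimum, or prove that none exist, in time $S'D(2/\theta)^{O(k)}$ once the networks are built.*

We call this last operation *joint pricing*.

### 4.2 Moving decisions across epochs

A *swap* exchanges the decisions of one segment at two epochs, or at two stages of equal length.

**Proposition 2.**

*(a) Changing one decision changes the cost by $O(1/S)$.*

*(b) Under Assumption 2, a swap between epochs $s$ and $s'$ changes the cost by $O(|s-s'|/S^2)$.*

*(c) Under Assumption 2, if every stage has at most $g$ epochs, some feasible solution that is constant on stages costs at most $\mathrm{OPT}+O(n\sqrt{g/S})$.*

Swaps can reorder and flatten resource usage. Consider a set $T$ of $N$ stages of equal length, and some segments divided into $b$ groups. Let $V(s)\in\mathbb Z^{bm}$ list the group usages at stage $s$, and let $\bar V$ be its mean over $T$. For an even integer $p\ge2$, put
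$$\rho=\Big(\frac1N\sum_{s\in T}\|V(s)-\bar V\|_p^p\Big)^{1/p}.$$

**Proposition 3.** *Let Assumption 2 hold.*

*(a) If the usages of a group at two stages of $T$ differ by $d$, then $O(\|d\|_\infty)$ swaps exchange these two usages.*

*(b) Suppose that $b=1$, or that the total usage of the groups is constant on $T$. Then $O_{b,p}(N\rho)$ swaps within $T$ achieve*
$$\|V(s)-\bar V\|_p\le R:=c_p\,b^{1/p}\quad\text{for all } s\in T,$$
*where $c_p$ does not depend on $b$. If $b>1$, the total usage at each stage is preserved.*

### 4.3 Rounding the linear relaxation

We round so that the imbalance is small on long intervals, while allowing it to be larger on short ones. Swaps then remove the imbalance on short intervals cheaply.

**Proposition 4.** *Any feasible solution $z$ of the relaxation can be turned into a feasible integer solution at an additional cost of $O(\sqrt n)$. Under Assumption 2, the additional cost is $O(1)$. The time is polynomial in $n,S,D$ and the support size of $z$.*

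### 4.4 A profile branching rule

Let Assumption 2 hold. Fix an even $p$ and a power of two $b\ge4$, to be chosen in terms of $\eta$. Set
$$H=1+\lceil\log n/\log(b/2)\rceil,\qquad \ell=\varepsilon^{2/3}/H.$$
Let $k_0$ be the larger of $\lceil\varepsilon^{-2/3}\rceil$ and a sufficiently large constant.

Use stages of $g=\lceil\varepsilon^2S\rceil$ epochs, the last possibly shorter, so that $S'=O(\varepsilon^{-2})$. Group them into $O(1/\ell)$ consecutive *pieces*. Each piece is either a single stage or a run of full stages of total duration at most $\ell$.

A *node* consists of a set $I$ of segments, a division into pieces, and a *profile*. The profile prescribes the total usage of $I$ and is constant on each piece. The first node has all segments and profile $w$. A node with $k=|I|\le k_0$ is a leaf, solved by joint pricing with $\theta=\varepsilon/S'$.

Any other node has one branch for each choice of the following objects.

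1. *A partition* $I_1,\dots,I_b$ with all parts of size at most $2k/b$. It is taken from a $p$-wise independent family of $O(k)^p$ uniform labelings. Polynomials of degree below $p$ over a binary field provide such a family.
2. *A table for each piece $T$.* This is a multiset of $|T|$ vectors $(V_1,\dots,V_b)\in\mathbb Z^{bm}$, with entries bounded by $k\Delta$, lying in a common cube of side $2R$. For each vector, $\sum_aV_a$ must equal the profile on $T$.

A branch has $b$ independent children. Child $a$ has segments $I_a$. Its profile on $T$ lists the components $V_a$ of the table in lexicographic order, and the runs of equal values are its pieces.

If all children are feasible, we reorder their usages on each $T$ by Proposition 3(a) to match one common listing of the table. Their union then meets the parent's profile. The parent returns the cheapest solution over its branches.

**Proposition 5.** *Let Assumption 2 hold and $n=O(1/\varepsilon)$. For suitable constants $p$ and $b$, profile branching returns a feasible solution of cost at most $\mathrm{OPT}+O(\varepsilon n)$. It visits $\exp(O(\varepsilon^{-2/3-\eta}))$ nodes, in time $\exp(O(\varepsilon^{-2/3-\eta}))\,\mathrm{poly}(S,D)$.*

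### 4.5 Summary of the algorithm

Let $\varepsilon\in(0,1/2]$, and let $c_0>0$ be a sufficiently small constant.

**Algorithm 1.**

- **Step 1.** Solve the set partitioning relaxation with clustered costs, using $\theta=c_0/(nS)$. Let $LB$ be its value minus one.
- **Step 2.** Round by Proposition 4 to obtain a solution of cost $UB$. Stop if $UB-LB\le\varepsilon n$.
- **Step 3.** Under Assumption 2, apply profile branching with tolerance $c_0\varepsilon$. Otherwise, price all segments jointly with $\theta=c_0\varepsilon/S$. Return the better of the two solutions.

**Theorem 1.** *Algorithm 1 is deterministic, uses only clustered pricing, and returns an exactly feasible solution. There is a constant $C$ with the following properties.*

*(i) The cost is at most $\mathrm{OPT}+\min\{\varepsilon n,C\sqrt n\}$, and the time is $(S/\varepsilon)^{O(\varepsilon^{-2})}\,\mathrm{poly}(n,S,D)$.*

*(ii) Under Assumption 2, the cost is at most $\mathrm{OPT}+\min\{\varepsilon n,C\}$. The algorithm stops at the root if $n\ge C/\varepsilon$. For all $n$, $S$ and $D$, it visits at most*
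$$\exp\big(O(\varepsilon^{-2/3-\eta})\big)$$
*nodes, in time $\exp(O(\varepsilon^{-2/3-\eta}))\,\mathrm{poly}(n,S,D)$.*

*(iii) For each instance, the output is optimal once $\varepsilon$ is small enough.*

## 5. Lower bounds

The original branching rule does not admit a bound like (ii).

**Proposition 6.** *For every $S$ divisible by 4, there is a two-segment instance satisfying both assumptions on which the algorithm of Jacquillat et al. needs at least $2^{S/4}$ nodes to certify any gap below $1/4$. This holds with exact pricing, and for any variable and node selection.*

The gaps and exponents of Theorem 1 are also best possible.

**Theorem 2.** *There are fixed $m,\Delta,r,L$ for which the root gap can be $\Omega(\sqrt n)$ under Assumption 1, and $\Omega(1)$ under both assumptions. If randomized ETH holds, then for no $\eta>0$ can a feasible solution of cost at most $\mathrm{OPT}+\varepsilon n$ be found in time*

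- *$(nSD/\varepsilon)^{O(\varepsilon^{-2+\eta})}$ under Assumption 1, or*
- *$(nSD/\varepsilon)^{O(\varepsilon^{-2/3+\eta})}$ under both assumptions.*

## 6. Conclusion

Regular dynamics turn finite convergence into a polynomial-time guarantee at every fixed tolerance. With stationary data, neither the root gap nor the tree size need grow with the numbers of segments and epochs. Unlike the original theorem, our results require Assumption 1. Their constants are large, and we have not tested the method numerically. Finding the best dependence on $m$ and $L$ remains open.

## Appendix. Technical details

We use two classical results.

- **Steinitz lemma** (Grinberg and Sevastyanov 1980). In any norm on $\mathbb R^q$, vectors of norm at most $c$ that sum to zero can be ordered so that every partial sum has norm at most $qc$.
- **Beck–Fiala theorem** (1981). Vectors of $\ell_1$-norm at most $c$ can be signed, in polynomial time, so that the signed sum has $\ell_\infty$-norm at most $2c$.

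**Lemma 1.** *Let vectors in $\mathbb Z^q$ have $\ell_\infty$-norm at most an integer $c\ge1$, and let their sum be $d$. Put $K(q,c)=(2qc+1)^q$. If $d=0$, they split into zero-sum sets of size at most $K(q,c)$. In general, some set of at most $K(q,c)\|d\|_\infty$ of them has sum $d$.*

*Proof.* In Steinitz order, the nonempty partial sums of a minimal zero-sum set are distinct integer points of $[-qc,qc]^q$. This proves the first claim. For the second, append $\|d\|_\infty$ vectors from $\{0,\pm1\}^q$ that sum to $-d$, and apply the first claim. Keep the original vectors of the sets that contain an appended vector. ∎

For fixed $q$ and $c$, these sets can be found in polynomial time by enumerating subsets of bounded size. We write $K=K(m,2\Delta)$.

### A.1 Proof of Proposition 1

By induction, every representative is a reachable state. It lies within distance $L$ of the initial state, which bounds the size of each layer.

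Compare a plan with its path. By Gronwall's inequality, a stage of duration $\beta$ multiplies the state error by at most $e^{L\beta}$. Clustering then adds $O(\theta)$. The state error is therefore $O(S'\theta)$ at all times, and so is the cost error.

For joint pricing, process the stages in order and, within each stage, the segments one at a time. The dynamic program stores the current node of each segment and the partial usage in the current stage. At the end of a stage it retains only states with the prescribed usage. There are $kS'$ steps, each with $O(\theta^{-r})^k(2k\Delta+1)^m$ states and at most $D$ transitions per state. Usage is tracked exactly, so feasibility is decided exactly. ∎

### A.2 Proof of Proposition 2

Let plans $x$ and $x'$ have trajectories $M$ and $M'$, and define
$$Z(t)=\int_0^t\big[f(M(\tau),x'(\tau))-f(M(\tau),x(\tau))\big]\,d\tau .$$
Then $\|M'(t)-M(t)\|\le\|Z(t)\|+L\int_0^t\|M'-M\|$. Gronwall's inequality gives
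$$\|M'(t)-M(t)\|\le\|Z(t)\|+Le^L\int_0^1\|Z\|.$$
Apart from the $\Gamma$ terms, the two costs thus differ by
$$O\Big(\|Z(1)\|+\int_0^1\|Z\|\Big).\tag{1}$$

**(a)** Here $\|Z\|\le2L/S$, and the $\Gamma$ terms change by at most $2L/S$.

**(b)** Let $s<s'$ and $\delta=(s'-s)/S$. The function $Z$ vanishes before epoch $s$. From then until the end of epoch $s'$, a duration of at most $2\delta$, its norm is at most $4L/S$. Afterwards it equals
$$\int_{\text{epoch }s}\big[\phi(M(\tau))-\phi(M(\tau+\delta))\big]\,d\tau,\qquad \phi=f(\cdot,x_{s'})-f(\cdot,x_s).$$
Since $\phi$ is $2L$-Lipschitz and $M$ is $L$-Lipschitz in time, this has norm at most $2L^2\delta/S$. So (1) is $O(\delta/S)$. The sum of the $\Gamma$ terms is unchanged.

**(c)** Start from an optimal solution. Independently for each stage, pick one of its epochs uniformly, and use that epoch's joint allocation throughout the stage. This preserves feasibility and the expected $\Gamma$ cost.

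For one segment, the increments of $Z$ over different stages are independent. Over a stage of duration $\beta$, the increment has norm $O(\beta)$. Its mean would be zero if $M$ were constant on the stage, so its mean is $O(\beta^2)$. As $\sum\beta^2\le g/S$, we get $\mathbb E\|Z(t)\|=O(\sqrt{g/S})$ for all $t$. Apply (1) and sum over segments. ∎

### A.3 Proof of Proposition 3

For stages $s$ and $s'$, let $d_i=u_i(x_{is'})-u_i(x_{is})$. Swapping segment $i$ adds $d_i$ to its group's usage at $s$ and subtracts it at $s'$.

**(a)** By Lemma 1, at most $K\|d\|_\infty$ of the $d_i$ sum to $d$. Swap these segments.

**(b)** Set $c=2m\Delta K$, $c'=c(bm)^{1/p}$ and $R=p4^pc'$. Write
$$y(s)=V(s)-\bar V,\qquad \Phi=\sum_s\|y(s)\|_p^p,\qquad R_*=\max_s\|y(s)\|_p.$$
Swaps within $T$ preserve $\bar V$. While $R_*>R$, we perform the following round.

Choose $s$ attaining $R_*$. The mean of $y(s)-y(s')$ over $s'$ is $y(s)$. Hence, for some $s'$, the vector $d=V(s')-V(s)$ satisfies $R_*\le\|d\|_p\le2R_*$.

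If $b>1$, the $d_i$ sum to zero, and Lemma 1 splits the segments into zero-sum *bundles* of size at most $K$. Swapping a bundle preserves total usage. If $b=1$, take single segments as bundles. In both cases, each bundle changes $V(s)$ by a vector of $\ell_1$-norm at most $c$, and these vectors sum to $d$.

By Lemma 1, at most $2K(bm,c)R_*$ of the bundles also sum to $d$. Sign them by Beck–Fiala and swap those with a plus sign. This uses $O_b(R_*)$ swaps. It replaces $y(s)$ and $y(s')$ by $\mu\pm e$, where $\mu$ is their midpoint and $\|e\|_p\le c'$.

By Clarkson's inequality, the two old terms of $\Phi$ total at least $2\|\mu\|_p^p+2(R_*/2)^p$. The two new terms total at most
$$2(\|\mu\|_p+c')^p\le2\|\mu\|_p^p+2pc'(2R_*)^{p-1}\le2\|\mu\|_p^p+(R_*/2)^p.$$
Thus $\Phi$ falls by at least $(R_*/2)^p$. Since $\Phi\le NR_*^p$, the quantity $\Phi^{1/p}$ falls by at least $R_*/(p2^pN^{1-1/p})$.

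Initially $\Phi^{1/p}=N^{1/p}\rho$. So the values of $R_*$ over all rounds sum to at most $p2^pN\rho$, which bounds the number of swaps as claimed. ∎

### A.4 Proof of Proposition 4

Halve the set of epochs recursively, as evenly as possible, carrying singletons down unchanged. Level $j$ has at most $2^j$ intervals, each of at most $2S/2^j$ epochs. The last level, $h=\lceil\log_2S\rceil$, consists of singletons.

For a fractional or integer choice of plans with total usage $V(s)$, define
$$e_T=\frac1{|T|}\sum_{s\in T}(V(s)-w_s),\qquad Q_j=\sum_{T\text{ at level }j}\frac{|T|}S\|e_T\|_2^2.$$
All $Q_j$ vanish at the given $z$.

**Direct repair.** For each epoch, find a feasible allocation by dynamic programming over partial usages. Given any integer choice of plans, apply Lemma 1 to the usage differences from this allocation. Changing at most $K\|V(s)-w_s\|_\infty$ decisions makes epoch $s$ feasible. By Proposition 2(a) and Jensen's inequality, repairing all epochs costs $O(\sqrt{Q_h})$.

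**Repair under Assumption 2.** Given an integer choice of plans, flatten each interval of level $j$, for $j=h-1,\dots,0$, using Proposition 3(b) with $b=1$ and $p=2$. Below, $e_T$ and $Q_j$ refer to the plans before these swaps.

When $T$ is processed, its children $T'$ have been flattened and their means are unchanged. A variance is at most the corresponding second moment, so
$$\rho_T\le R+\Big(\sum_{T'}\frac{|T'|}{|T|}\|e_{T'}\|_2^2\Big)^{1/2}.$$
Flattening $T$ takes $O(|T|\rho_T)$ swaps, each costing $O(2^{-j}/S)$. By Jensen's inequality, level $j$ costs $O(2^{-j}(1+\sqrt{Q_{j+1}}))$.

After level 0, every epoch has $\|V(s)-w\|_2\le R+\sqrt{Q_0}$, and we finish with a direct repair. Since $2^{-j}\sqrt{Q_j}\le3^{-j}Q_j+(3/4)^j$, the whole repair costs at most
$$O(1)+A_1\sum_j3^{-j}Q_j\tag{2}$$
for a constant $A_1$.

**Rounding under Assumption 2.** Let $\Psi(z)=\mathrm{cost}(z)+A_1\sum_j3^{-j}Q_j(z)$, and let $q$ be the quadratic part of $\Psi$. By (2), it suffices to reach an integer point while raising $\Psi$ by $O(1)$.

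Suppose that $k$ variables are fractional, with $2^a\le k<2^{a+1}$. We claim that some nonzero direction $v$ on these variables sums to zero within each segment and satisfies
$$q(v)\le A_2\,3^{-a}\|v\|_2^2\tag{3}$$
for a constant $A_2$.

A segment with a fractional variable has at least two, so the segment sums impose at most $k/2$ equations. If $k\ge4m$, take the largest $j$ with $m2^j\le k/4$. Require also that $v$ preserve every $e_T$ at level $\min(j,h)$, and hence at all coarser levels. The remaining subspace has dimension at least $k/4$.

The quadratic part of each $Q_{j'}$ is positive semidefinite, with diagonal entries at most $m\Delta^2$. Only levels above $j$ contribute on our subspace, so $q$ has trace $O(k3^{-j})$ there. As $j\ge a-O(1)$, any orthogonal basis of the subspace contains a vector satisfying (3). If $k<4m$, the same trace argument applies without the additional equations. This proves the claim.

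By (3), the function $\Psi-A_23^{-a}\|z\|_2^2$ is concave along $v$. Move to the better endpoint of the segment $\{z+tv\ge0\}$. The function does not increase, and the support of $z$ shrinks.

Over all steps with the same $a$, fewer than $2^{a+1}$ variables change, so $\|z\|_2^2$ rises by at most $2^{a+1}$. The total increase of $\Psi$ is at most $\sum_aA_23^{-a}2^{a+1}=O(1)$.

**Rounding in general.** Direct repair costs at most $A_1(\sqrt n+Q_h/\sqrt n)$ for a suitable constant $A_1$. Use the same walk with $\Psi=\mathrm{cost}+A_1Q_h/\sqrt n$, imposing only the segment sums. The trace argument gives $q(v)\le O(n^{-1/2})\|v\|_2^2$. Since $\|z\|_2^2\le n$, the total increase is $O(\sqrt n)$.

The walk has at most one step per support variable, and the number of flattening rounds is polynomial by A.3. ∎

### A.5 Proof of Proposition 5

By Proposition 2(c), passing to stages loses $O(\varepsilon n)$, and it loses nothing if $g=1$. Put $\beta=g/S$. By Proposition 2(b), a swap between two stages of one piece costs $O(\beta\ell)$.

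Reordering a child's usages on a piece $T$ takes at most $|T|$ exchanges, each of $O(R)$ swaps. Thus reordering all children on all pieces costs $O(\ell)$.

**A good branch exists.** Take an optimal solution of a feasible internal node with $k$ segments and profile $W$. Draw a labeling from the family. Then $V(s)$ has mean $(W(s)/b,\dots,W(s)/b)$.

Each coordinate of $V(s)$, and each $|I_a|$, is a sum of $k$ bounded, $p$-wise independent terms. Its $p$th central moment is therefore $O(k^{p/2})$. Hence some labeling satisfies
$$\sum_{\text{full stages }s}\beta\,\|V(s)-\mathbb EV(s)\|_p^p+\sum_a\big(|I_a|-k/b\big)^p=O(k^{p/2}).$$
Since $k>k_0$, its parts have size at most $2k/b$.

On a piece $T$, the vector $\mathbb EV(s)$ is constant. So $\rho_T$ is at most twice the $p$th-power mean of $\|V(s)-\mathbb EV(s)\|_p$ over $T$. Jensen's inequality gives $\sum_T\beta|T|\rho_T=O(\sqrt k)$.

Flatten every piece by Proposition 3(b), at total cost $O(\ell\sqrt k)$. The resulting vectors form admissible tables. Sorting each child's usages costs a further $O(\ell)$. In this branch, the optimal values of the children therefore sum to at most the parent's optimal value plus $O(\ell\sqrt k)$.

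**Error.** Including the reassembly of its children, an internal node loses
$$O(\ell\sqrt k)\le O(\ell k/\sqrt{k_0})=O(\varepsilon k/H).$$
A leaf loses $O(\varepsilon k)$. Along the good branches, nodes of equal depth have disjoint sets of segments, and the depth is at most $H$. The total loss is $O(\varepsilon n)$.

**Size.** In each child, a piece splits into at most $\kappa=(2R+1)^m$ pieces. For fixed $p$, the ratio $\log\kappa/\log(b/2)$ tends to $m/p$ as $b\to\infty$. Choose $p>3m/\eta$, and then $b$ so that this ratio is at most $\eta/2$. Then $\kappa^H=O(n^{\eta/2})$, so every node has at most
$$P=O\big(\varepsilon^{-2/3-\eta/2}\log(1/\varepsilon)\big)$$
pieces.

A table is determined by its coordinatewise minimum and at most $\kappa^b$ multiplicities. There are thus $\mathrm{poly}(1/\varepsilon)$ tables per piece, and $\exp(O(P\log(1/\varepsilon)))$ branches per node. The tree has
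$$\exp\big(O(HP\log(1/\varepsilon))\big)=\exp\big(O(\varepsilon^{-2/3-\eta})\big)$$
nodes. Each leaf takes time $(1/\varepsilon)^{O(k_0)}\mathrm{poly}(S,D)$, which fits the stated bound. ∎

### A.6 Proof of Theorem 1

For small $c_0$, Proposition 1 puts each clustered plan cost within $1/n$ of the true cost. Hence $LB\le\mathrm{OPT}$, and the solution of Step 1 has true cost at most $LB+2$.

The clustered relaxation asks for a unit flow in each network, subject to the coupling constraints. This is a linear program of polynomial size, so it can be solved in polynomial time. Path decomposition then gives a solution with polynomial support.

By Proposition 4, $UB-LB\le C\sqrt n$, and $UB-LB\le C$ under Assumption 2. Step 3 is therefore reached only if $n<C^2/\varepsilon^2$, or $n<C/\varepsilon$ respectively. For small $c_0$, Propositions 1 and 5 now give (i) and (ii).

There are finitely many feasible solutions, so (iii) follows once $\varepsilon n$ is below the smallest positive excess of a solution's cost over OPT. ∎

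### A.7 Proof of Proposition 6

Take $x_{is}\in\{0,1\}$ with $x_{1s}+x_{2s}=1$, and let $\dot M_i=x_{is}$ and $M_i(0)=0$. The only costs are
$$h_1(M)=\min\{|M-\tfrac14|,|M-\tfrac34|\},\qquad h_2(M)=|M-\tfrac12|.$$
Since $M_1(1)+M_2(1)=1$, we have $\mathrm{OPT}=1/4$.

Branching on a binary decision fixes its epoch. Consider a feasible node in which $a_1$ epochs are assigned to segment 1 and $a_2$ to segment 2, with $a_1+a_2\le S/4$.

Let segment 2 use a uniformly random set of $S/2-a_2$ free epochs. Let segment 1 use a uniformly random set of either $S/4-a_1$ or $3S/4-a_1$ free epochs, with equal probability. These distributions meet every constraint in expectation and cost zero.

So a feasible node with a positive bound has more than $S/4$ fixed epochs, and contains fewer than $2^{3S/4}$ of the $2^S$ feasible solutions. Certifying a gap below $1/4$ requires a positive bound at every feasible leaf. ∎

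### A.8 Proof of Theorem 2

The instance of A.7 has root gap $1/4$, which gives the $\Omega(1)$ bound.

We use a standard consequence of sparsification (Impagliazzo et al. 2001), quasi-linear PCPs (Dinur 2007) and occurrence reduction (Papadimitriou and Yannakakis 1991). Consider formulas with $N$ three-literal clauses, in which each variable occurs a bounded number of times. Under randomized ETH there is $\gamma>0$ such that, for no $\eta>0$, can a randomized algorithm distinguish the following cases in time $2^{O(N^{1-\eta})}$:

- *Yes:* the formula is satisfiable.
- *No:* every assignment violates at least $\gamma N$ clauses.

**A matrix problem.** For each clause, require its three literals and two new binary slack variables to sum to 3. Multiply the constant term of this equation by a new variable, *pinned* to 1. This gives a system $B\sigma=0$ in $n=\Theta(N)$ binary variables, whose columns have $\ell_1$-norm at most a constant $\Delta$. Call $\sigma$ admissible if it respects the pins. In the Yes case, some admissible $\sigma$ solves the system. In the No case, every admissible $\sigma$ has $\|B\sigma\|_2^2\ge\gamma N$.

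Let $G$ be a random $J\times N$ sign matrix, and put $A=GB$. Its entries are bounded by $\Delta$. For fixed $v$, the Paley–Zygmund inequality gives $|(Gv)_j|\ge\|v\|_2/2$ with probability at least $3/16$, independently over $j$. Take $J=\Theta(N)$ large enough. Hoeffding's inequality and a union bound show that, in the No case, with probability at least $0.9$,
$$\|A\sigma\|_1=\Omega(N^{3/2})\quad\text{for every admissible }\sigma.\tag{4}$$

**The stationary instance.** Let $S=2J$. Each variable becomes a segment with decisions $x\in\{-\Delta,\dots,\Delta\}$, and we require $\sum_ix_{is}=0$. Let $P_i(t)$ start at zero and have slope $A_{ji}$ in epoch $2j-1$ and slope $-A_{ji}$ in epoch $2j$. The state $(t,M,E_0,E_1)$ starts at zero and follows
$$\dot t=1,\qquad \dot M=x,\qquad \dot E_0=|M|,\qquad \dot E_1=|M-P_i(t)|.$$
The terminal cost is $\min(E_0,E_1)$, or $E_1$ for a pinned variable. Both assumptions hold with fixed parameters, and the all-zero solution is feasible.

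In the Yes case, $M_i=\sigma_iP_i$ is feasible and costs zero. In the No case, take any feasible solution, and let $\sigma_i$ index the term that gives segment $i$ its cost. Since $\sum_iM_i=0$, the total cost is
$$\sum_i\int_0^1|M_i-\sigma_iP_i|\ \ge\ \int_0^1\Big|\sum_i\sigma_iP_i\Big|=\frac{\|A\sigma\|_1}{S^2}=\Omega(N^{-1/2}).$$
A tolerance $\varepsilon=\Theta(N^{-3/2})$ therefore separates the two cases.

**The time-varying instance.** Let $S=J$. Segment $i$ has decisions $x\in\{0,1\}$, or only $x=1$ if it is pinned. Its usage is $A_{si}x$. It follows $\dot M=x$ from zero, with terminal cost $\min(M,1-M)$. Add $\Delta n$ segments with $x\in\{0,\pm1\}$, usage $x$ and $\Gamma(x)=|x|/S$. Total usage must be zero, which is always achievable.

The Yes case again has cost zero. In the No case, let $\sigma_i$ be the majority decision of segment $i$, so that its terminal cost is $\frac1S\sum_s|x_{is}-\sigma_i|$. Feasibility implies
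$$|(A\sigma)_s|\le\Delta\sum_{i\le n}|x_{is}-\sigma_i|+\sum_{i>n}|x_{is}|.$$
Averaging over $s$ and using (4), the cost is $\Omega(\sqrt N)$. So $\varepsilon=\Theta(N^{-1/2})$ separates the cases.

The relaxation of this instance has value zero: mix constant plans so that formula variables have mean $1/2$ and slack variables have mean $3/4$. Disjoint copies of an unsatisfiable formula give arbitrarily large No instances, so the root gap can be $\Omega(\sqrt n)$.

Finally, we may take $\eta<1/2$. In both constructions, $nSD/\varepsilon$ is polynomial in $N$. Either running time in the theorem would then separate the cases in time $2^{O(N^{1-\eta/3})}$, contradicting randomized ETH. ∎
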